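\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tolaw}{\overset{\text{law}}{\longrightarrow}}

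\begin{document}
\title{\textbf{Efficient parameter estimation based on discrete observations of nonlinear fractional Langevin equations of the first and second kind}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stationary solution of the Langevin equation $\ud X_t=b_\theta(X_t)\,\ud t+\ud G_t$ in $\R^d$ with a nonlinear dissipative drift. The noise $G$ has scale $\sigma$ and Hurst parameter $H\in(\frac12,1)$. It is either a fractional Brownian motion or the noise of the fractional Ornstein--Uhlenbeck process of the second kind. The process is observed at times $0,\Delta,\dots,N\Delta$ with a \emph{fixed} mesh, so the sample is neither Gaussian nor Markov. We prove local asymptotic normality at rate $\sqrt N$, jointly in $(\theta,\sigma,H)$ and for every $\Delta$. For gradient drifts we deduce that the exact maximum likelihood estimator is strongly consistent, asymptotically normal and efficient in two cases: $(i)$ $H$ and $\sigma$ are known and the mesh is arbitrary, and $(ii)$ they are unknown and the mesh is below a fixed threshold. The results hold on the whole range of $H$, also under long memory. The main step is a central limit theorem for the noise conditioned on the observations.
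\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and overview}
Let $B$ be a $d$-dimensional fractional Brownian motion with Hurst parameter $H\in(\frac12,1)$, and put $Y^{(1)}_t=\int_0^te^{-s}\,\ud B_{He^{s/H}}$. We study the stationary solution of
\begin{equation}\label{eq:L}
\ud X_t=b_\theta(X_t)\,\ud t+\ud G_t,\qquad G=\sigma B\quad\text{or}\quad G=\sigma Y^{(1)}.
\end{equation}
Following Kaarakka \& Salminen \cite{KS}, we speak of the \emph{first kind} and the \emph{second kind} respectively. The first noise has long memory and the second has short memory.

Azmoodeh \& Viitasaari \cite{AV} treated the second kind with $b_\theta(x)=-\theta x$. They estimated $\theta$ from $N$ observations by inverting the stationary variance, and proved a central limit theorem for all $H>\frac12$ when the mesh satisfies $N\Delta_N\to\infty$ and $N\Delta_N^2\to0$. The question behind their work is how accurately a fractional Langevin equation can be identified from discrete data. We answer it for nonlinear drifts and a mesh $\Delta$ that does not shrink. We show the following.

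\medskip
\textbf{(i) For every mesh} and every smooth dissipative drift, the model is locally asymptotically normal (LAN) in $\vt=(\theta,\sigma,H)$ at rate $\sqrt N$ (Theorem \ref{thm:lan}).

\medskip
\textbf{(ii) When $H$ and $\sigma$ are known} and the drift is a gradient with a nondegenerate parametrization, the exact maximum likelihood estimator (MLE) is $\sqrt N$-asymptotically normal and efficient for every mesh (Theorem \ref{thm:known}). In dimension one every drift is a gradient.

\medskip
\textbf{(iii) When $H$ and $\sigma$ are unknown}, the same holds for the joint MLE and every fixed $\Delta\le\Delta_0$, where $\Delta_0$ does not depend on $N$ (Theorem \ref{thm:unknown}).

\medskip
The likelihood is an average over the unobserved pieces of the path, and the memory of the noise couples all these pieces. We therefore study the law of the noise given the sample. For the second kind, the interaction between the two sides of a time point has bounded energy, and this forces the conditional law to forget its boundary conditions. For the first kind the energy diverges. However, the divergent part comes from low frequencies, which can be reconstructed from the sample, and it cancels in the conditional law. After conditioning, the first kind thus behaves like the second.

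\subsection{History and further motivations}
For a linear drift the sample is Gaussian. Moment and least squares estimators for the second kind are studied in \cite{AM,AV,EV}. Likelihood theory for stationary Gaussian sequences, including long memory, is developed in Dahlhaus \cite{Da}, Cohen et al.\ \cite{CGLL} and Takabatake et al.\ \cite{TYZ}. It rests on Toeplitz matrices and does not apply to nonlinear drifts.

For a nonlinear drift and a continuous record, Girsanov's theorem gives the likelihood, see Tudor \& Viens \cite{TV}. LAN for the drift parameter was proved in that setting by Liu, Nualart \& Tindel \cite{LNT} for $H>\frac12$ and by Chiba \cite{Ch} for $H\in(\frac14,\frac12)$. Neuenkirch \& Tindel \cite{NT} obtained a consistent estimator for a shrinking mesh.

For a fixed mesh the closest works are Panloup, Tindel \& Varvenne \cite{PTV} and Haress \& Richard \cite{HR}. They fit stationary distributions, under identifiability assumptions that they verify for perturbations of linear equations. Under a Lipschitz form of these assumptions, their error bound for $H>\frac12$ is of order $N^{H-1}$ at best. See \cite{ABP} for a recent survey. To our knowledge, neither LAN nor an efficient estimator was available for a nonlinear equation observed along one path at a fixed mesh.

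Several ideas below have earlier sources. The Malliavin representation of the score is due to Gobet \cite{Go}. Preservation of LAN under loss of information was studied by Le Cam \& Yang \cite{LY}, and forgetting of conditional laws is central for hidden Markov models \cite{BRR,vH}. Bounded boundary energy is a classical route to uniqueness of one-dimensional Gibbs measures \cite{BLP}. We use Stein's method for conditionally centered fields as in Comets \& Jan\v zura \cite{CJ}, and we pass from LAN to the MLE by the method of Ibragimov \& Has'minskii \cite{IH}.

\subsection{Plan}
Section \ref{sec:aux} collects facts on the noises, Malliavin calculus and stationary solutions. Section \ref{sec:cond} studies the noise given the observations, and Section \ref{sec:lan} the likelihood. Sections \ref{sec:known} and \ref{sec:unknown} treat known and unknown $H$. Three technical lemmas are proved in Appendix \ref{app}.

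\section{Auxiliary facts}\label{sec:aux}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $2\le p<\infty$. Constants $C$ may depend on $p$ and on the order of a derivative. In this section they are locally uniform in $\vt$.

\subsection{The two fractional noises}
We take $G$ two-sided with $G_0=0$, and put $G(\psi)=\int\psi\,\ud G$. The coordinates of $G$ are independent, and each has covariance $\iint\psi(s)\varphi(t)\kappa(s-t)\,\ud s\,\ud t$, where
\begin{equation}\label{eq:kappa}
\frac{\kappa(t)}{\sigma^2H(2H-1)}=
\begin{cases}|t|^{2H-2}&\text{for the first kind},\\
|2H\sinh(t/2H)|^{2H-2}&\text{for the second kind}.\end{cases}
\end{equation}
The second line follows from the first by the substitution $t\mapsto He^{t/H}$.

\begin{lma}\label{lma:noise}
\begin{itemize}
\item[(a)] $|\kappa^{(i)}(t)|\le C|t|^{2H-2-i}$ for $i\ge0$. For the second kind, $\kappa$ is integrable.
\item[(b)] The spectral density $\varrho=\hat\kappa$ is comparable to $|\lambda|^{1-2H}$ for the first kind and to $(1+|\lambda|)^{1-2H}$ for the second. Each derivative of $\log\varrho$ in $(\sigma,H)$ is bounded by $C(1+|\log\varrho|)$.
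\item[(c)] Away from $0$, the inverse Fourier transform of $1/\varrho$ is a smooth even function $-\zeta$, and $|\zeta^{(i)}(t)|\le C|t|^{-2H-i}$ for $i\ge0$.
\end{itemize}
\end{lma}

The proof is in the appendix. Let $\fH$ and $\fH^*$ be the mutually dual spaces with squared norms $\frac1{2\pi}\int|\hat\psi|^2\varrho$ and $\frac1{2\pi}\int|\hat f|^2/\varrho$. The first is the space of integrands for $G$, and the second is the Cameron--Martin space of $\dot G$. The Fourier multiplier $K$ with symbol $\varrho$ is unitary from $\fH$ to $\fH^*$, and $W^{1,2}(\R)\subset\fH^*$.

Both spaces are Sobolev spaces, homogeneous for the first kind, of order less than $\frac12$ in absolute value. Hence test functions are dense in them, and multiplication by the indicator of an interval is bounded.

Suppose that $\Lambda$ is a union of at most two intervals, $r=\dist(s,\Lambda)>0$, and $|\psi(t)|\le|t-s|^{-2H-i}$ on $\Lambda$. Part (a) and scaling give
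\begin{equation}\label{eq:far}
\|G(\one_\Lambda\psi)\|_p\le Cr^{-i}\min\{r^{-H},\,|\Lambda|^Hr^{-2H}\}.
\end{equation}

\subsection{A brief review of Malliavin calculus}
We realize all the noises on one space by $G(\psi)=W(K^{1/2}\psi)$, where $W$ is a $d$-dimensional white noise on $\R$. The unit time shift $S$ of $W$ is mixing of all orders. Let $D$, $\delta$ and $\D^{k,p}$ be the derivative, the divergence and the Sobolev spaces of $W$. Put $\D^\infty=\bigcap\D^{k,p}$ and $D_uF=\langle DF,u\rangle$.

We use the following standard facts, see \cite[Chapter 1]{Nu}. The operator $\delta$ is continuous from $\D^{k+1,p}$ to $\D^{k,p}$. For $F,F',u$ in $\D^\infty$,
\begin{align}
\E[F'D_uF]&=\E\big[F\,(F'\delta(u)-D_uF')\big],\label{eq:ibp}\\
D_u\delta(u)&=\|u\|^2+\tr(Du\circ Du)+\delta(D_uu).\label{eq:comm}
\end{align}
The Poincar\'e inequality $\|F-\E F\|_p\le C\|DF\|_p$ holds for Hilbert space valued $F$. All $L^p$ norms are equivalent on a fixed chaos. Finally, a sequence that is bounded in every $\D^{k,p}$ and tends to zero in $L^2$ tends to zero in every $\D^{k,p}$. This follows from the chaos expansion and H\"older's inequality.

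\subsection{Stationary solutions}
The following is assumed throughout.

\medskip\noindent
\textbf{Assumption (A).} The parameter $\theta$ ranges over an open subset of a Euclidean space, and $b$ is smooth in $(\theta,x)$. Locally uniformly in $\theta$, the matrix $\nabla_xb$ and all its derivatives in $(\theta,x)$ are bounded, and $z\cdot\nabla_xb\,z\le-\beta|z|^2$ for some $\beta>0$.

\medskip
Up to the end of Section \ref{sec:lan} we use only (A) and Lemma \ref{lma:noise}. Both are preserved by a linear change of time, so we take $\Delta=1$ there.

Let $J_{s,t}$ solve $\partial_tJ_{s,t}=\nabla_xb_\theta(X_t)J_{s,t}$ with $J_{s,s}=\mathrm{Id}$. Then $|J_{s,t}|\le e^{-\beta(t-s)}$. We write $D^j_sF$, $s\in\R^j$, for the kernel of the $j$th derivative with respect to $G$, so that $D^jF=(K^{1/2})^{\otimes j}D^j_\cdot F$. The next lemma is proved in the appendix.

\begin{lma}\label{lma:smooth}
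Equation \eqref{eq:L} has a unique stationary solution, and $X_t$ is a function of the increments of $G$ before time $t$. The maps $\vt\mapsto X_t$ and $\vt\mapsto J_{s,t}$ are smooth with values in $\D^\infty$, uniformly for $0\le t-s\le1$. Moreover $|D^j_sX_0|\le Ce^{-|s|/C}$.
\end{lma}

Fix a smooth $\phi\ge0$ with integral one and support in $(-\tau,0)$. Here $\tau<1$ is so small that $|J_{s,t}-\mathrm{Id}|\le\frac12$ for $0\le t-s\le\tau$. Put $\phi_k=\phi(\cdot-k)$ and $e_k=K^{-1/2}\phi_k$. By Lemma \ref{lma:noise}(b), each derivative $\partial_\vt^i\varrho^{-1/2}$, $i\ge0$, is bounded by $C(1+|\lambda|)$. Hence
\begin{equation}\label{eq:bessel}
\Big\|\sum_kz_k\,\partial^i_\vt e_k\Big\|_{L^2(\R)}^2\le C\Big\|\sum_kz_k\phi_k\Big\|_{W^{1,2}}^2\le C\sum_k|z_k|^2 .
\end{equation}

Translating $W$ by $ze_k$, $z\in\R^d$, adds $z\phi_k$ to $\dot G$. Let $\nabla_k$ denote the derivative in $z$. The translation does not change $X_l$ for $l<k$, and
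\[
P_k:=\nabla_kX_k=\int J_{s,k}\phi_k(s)\,\ud s,\qquad|P_k-\mathrm{Id}|\le\tfrac12 .
\]
So $z\mapsto X_k$ is a diffeomorphism of $\R^d$, and several such translations give a triangular diffeomorphism. This proves the following property.

\medskip\noindent
\textbf{(P)} Given the part of $W$ orthogonal to $e_{k_1},\dots,e_{k_n}$, the vector $(X_{k_1},\dots,X_{k_n})$ has a positive continuous density.

\medskip
For a continuous vector field $g$ of polynomial growth, put
\[
Z_t=\int_{-\infty}^tJ_{s,t}\,g(X_s)\,\ud s,\qquad\cQ(g)=\E[g(X_0)\cdot Z_0].
\]
The process $Z$ is the derivative of $X$ when the drift is perturbed in the direction $g$. If $g=\nabla w$, then $\cQ(g)$ is the corresponding derivative of $\E w(X_0)$.

\begin{lma}\label{lma:Q}
If $g\not\equiv0$, then $\cQ(g)>0$.
\end{lma}
\begin{proof}
The process $Z$ is stationary and $\dot Z=\nabla_xb_\theta(X)Z+g(X)$. Thus $0=\E[Z_0\cdot\dot Z_0]\le-\beta\E|Z_0|^2+\cQ(g)$. If $Z\equiv0$, then $g(X_0)=0$ almost surely, and $g\equiv0$ by (P).
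\end{proof}

Let $\cP$ be the space of statistics $F=f(X_0,\dots,X_L)$, where $L$ is arbitrary and $f$ is smooth with all derivatives of polynomial growth. Let $\Psi_F(\vt,c)$ be the expectation of $F$ when $G_t$ is replaced by $G_t+ct$, $c\in\R^d$. This amounts to the drift $b_\theta+c$, so $\Psi_F$ is smooth by Lemma \ref{lma:smooth}. The next lemma, also proved in the appendix, shows that the derivatives in $c$ carry all the long memory.

\begin{lma}\label{lma:rank}
Let $q$ be an integer with $(q+1)(2-2H)>1$ for the first kind, and let $q=0$ for the second. If $F\in\cP$, or if $F$ is the sum of an element of $\cP$ and a coordinate of $G_1$, then
\[
\Big\|\sum_{k=1}^N(F\circ S^k-\E F)\Big\|_p^2\le CN\Big(1+\sum_{j=1}^q|\nabla_c^j\Psi_F(\vt,0)|^2\sum_{k=1}^Nk^{j(2H-2)}\Big).
\]
\end{lma}

As a consequence, the low frequencies of the noise can be read from the sample.

\begin{lma}\label{lma:rec}
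There are a matrix $A$ and $\alpha\in(0,\frac12)$ such that the process $R_t=G_t-A\int_0^t(X_{\lfloor s\rfloor}-\E X_0)\,\ud s$ satisfies
\[
\|R_t-R_s\|_p\le C(1+|t-s|)^{H-\alpha}.
\]
\end{lma}
\begin{proof}
Let $0<\alpha<\min\{H-\frac12,1-H\}$. For the second kind take $A=0$ and use that $\kappa$ is integrable. For the first kind, the matrix $\nabla_c\Psi_{X_0}(\vt,0)$ has the quadratic form $z\mapsto\cQ(z)$, so it is invertible. Let $A$ be its inverse. Then $F=G_1-AX_0$ has $\nabla_c\Psi_F(\vt,0)=0$, and Lemma \ref{lma:rank} gives
\[
\|R_n\|_p^2\le Cn\sum_{k\le n}k^{4H-4}\le Cn^{2H-2\alpha}.
\]
Stationarity and the boundedness of increments over unit intervals finish the proof.
\end{proof}

\section{The noise conditioned on the observations}\label{sec:cond}
In this section $\vt$ is fixed. The letter $I$ denotes a bounded interval with integer endpoints, and $I^r$ is its enlargement by the integer $r$ on each side. For a finite union of intervals $\Lambda$, let $G_\Lambda$ be the family of increments of $G$ within $\Lambda$. Put $X_I=(X_k)_{k\in I\cap\Z}$ and
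\[
\cF_\Lambda=\sigma(G_\Lambda),\qquad\cX_I=\sigma(X_I),\qquad\cX=\sigma(X_k:k\in\Z),\qquad\cG_I=\cF_{I^c}\vee\cX .
\]
Solving the equation forward shows that $\cG_I=\cF_{I^c}\vee\cX_I$. Let $\mu_I$ be the conditional law of $G_I$ given $\cG_I$.

\subsection{Dependence on the boundary condition}
In the next two lemmas $\Lambda$ is a union of at most two intervals, $r=\dist(I,\Lambda)\ge1$, and $\Lambda_0=\R\setminus(I\cup\Lambda)$. The function $v(s)=\int_\Lambda\zeta(s-t)\,\ud G_t$ is smooth on $I$.

\begin{lma}\label{lma:gibbs}
There is a probability kernel $\nu$ such that, almost surely,
\[
\mu_I(\ud g)\ \propto\ \exp\Big(\int_Iv\cdot\ud g\Big)\,\nu(\ud g\mid G_{\Lambda_0},X_I).
\]
\end{lma}
\begin{proof}
Let $I=[0,n]$. We first condition on $\cF_{I^c}$ only, and may then argue coordinatewise. The annihilator of $\one_{I^c}\fH$ is $\one_I\fH^*$, so we have the orthogonal decomposition $\fH=\one_{I^c}\fH\oplus K^{-1}\one_I\fH^*$. For $t\in I$, let $K^{-1}f_t$ be the second component of $\one_{[0,t]}$. The first component is then $-\one_{I^c}K^{-1}f_t$. On $\Lambda$ we have $K^{-1}f_t=-\zeta*f_t$. Hence
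\begin{equation}\label{eq:dec}
G_t=G(K^{-1}f_t)-G(\one_{\Lambda_0}K^{-1}f_t)+\int_If_t\,v .
\end{equation}

The first term is a Gaussian process $G^0$ independent of $\cF_{I^c}$. Its Cameron--Martin space consists of the primitives of elements of $\one_I\fH^*$. The second term is $\cF_{\Lambda_0}$-measurable. The third equals $\int_0^th$, where $h\in\one_I\fH^*$ represents the functional $f\mapsto\int_Ifv$ on $\one_I\fH^*$.

For fixed $v$, the element $K^{-1}h$ is the second component of $\one_Iv$, so $G(K^{-1}h)=\int_Iv\,\ud G^0$. By the Cameron--Martin theorem, the law of $G_I$ given $\cF_{I^c}$ is proportional to $\exp(\int_Iv\cdot\ud g)\,\gamma(\ud g\mid G_{\Lambda_0})$, where $\gamma$ is the conditional law of the first two terms of \eqref{eq:dec}.

Now $X_0$ is $\cF_{I^c}$-measurable, and $(X_1,\dots,X_n)$ is a function of $(X_0,G_I)$. Let $\nu$ be a jointly measurable disintegration of $\gamma$ with respect to this function. Bayes' formula gives the claim.
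\end{proof}

Put $\varepsilon(I,\Lambda)=|I|^{-\alpha}(|I|/r)^{2H}$ if $|\Lambda|=|I|\le r$, and $\varepsilon(I,\Lambda)=r^{-\alpha}$ otherwise.

\begin{lma}\label{lma:sens}
Let $(G,G')$ be any coupling of two copies of the noise, and mark objects built from $G'$ by a prime. There is a random variable $\mathsf D\ge0$ with $\|\mathsf D\|_p\le C\varepsilon(I,\Lambda)$ such that, on the event $\{G_{\Lambda_0}=G'_{\Lambda_0},\,X_I=X'_I\}$,
\begin{equation}\label{eq:sens}
|\mu_I(f)-\mu'_I(f)|\le\mathsf D\,\big(\mu_I(f^2)+\mu'_I(f^2)\big)^{1/2},\qquad(\mu_I\wedge\mu_I')(1)\ge\tfrac12e^{-2\mathsf D}
\end{equation}
for all square integrable $f$. In particular, let $\Phi$ be $\cF_I\vee\cX_I$-measurable and $U=\E[\Phi|\cG_I]$. Then for every $\sigma$-field $\mathcal A\supset\cF_{\Lambda_0}\vee\cX_I$,
\begin{equation}\label{eq:markov}
\|U-\E[U|\mathcal A]\|_4\le C\varepsilon(I,\Lambda)\|\Phi\|_8 .
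\end{equation}
\end{lma}
\begin{proof}
Let $w=v'-v$. The increments of $R-G$ in $I$ are functions of $X_I$. So on the given event Lemma \ref{lma:gibbs} yields
\[
\mu_I'\propto e^V\mu_I,\qquad V=\int_Iw\cdot\ud R,
\]
where $R$ is regarded as a function of the integration variable $g$ and of $X_I$. Define $\mathsf D^2=\mu_I(V^2)+\mu'_I(V^2)$ on the event, and $\mathsf D=0$ off it.

We estimate separately the contributions of the intervals of $\Lambda$. Let $I=[0,n]$ and let $\Lambda$ lie to its left; the other case is symmetric. Then $V=w(n)\cdot R_n-\int_0^n\dot w(s)\cdot R_s\,\ud s$. By Jensen's inequality $\|\mu_I(|R_s|^2)^{1/2}\|_{2p}\le\|R_s\|_{2p}$, and likewise for $\mu_I'$. H\"older's inequality and Lemma \ref{lma:rec} give
\[
\|\mathsf D\|_p\le C\|w(n)\|_{2p}\,n^{H-\alpha}+C\int_0^n\|\dot w(s)\|_{2p}(1+s)^{H-\alpha}\,\ud s .
\]
By \eqref{eq:far} applied to $G$ and to $G'$,
\[
\|w^{(i)}(s)\|_{2p}\le C(r+s)^{-i}\min\{(r+s)^{-H},\,|\Lambda|^Hr^{-2H}\}.
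\]
Hence $\|\mathsf D\|_p\le C\varepsilon(I,\Lambda)$, whatever the coupling.

Let $\mathsf h^2=\int(\sqrt{\ud\mu_I}-\sqrt{\ud\mu_I'})^2$. By Cauchy--Schwarz, the first inequality in \eqref{eq:sens} holds with $\sqrt2\,\mathsf h$ in place of $\mathsf D$. The sum of the two relative entropies between $\mu_I$ and $\mu'_I$ equals $\mu_I'(V)-\mu_I(V)$. Since $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$, we get
\[
4\mathsf h^2\le\mu_I'(V)-\mu_I(V)\le\sqrt2\,\mathsf h\,\mathsf D .
\]
Thus $\sqrt2\,\mathsf h\le\mathsf D$, and both relative entropies are at most $2\mathsf D$. Two laws with relative entropy $x$ have overlap at least $\frac12e^{-x}$ \cite[Lemma 2.6]{Ts}. This proves \eqref{eq:sens}.

For \eqref{eq:markov}, take $G$ and $G'$ conditionally independent given $\mathcal A$, and use $\|U-\E[U|\mathcal A]\|_4\le\|U-U'\|_4$.
\end{proof}

Lemma \ref{lma:sens} requires the two copies to agree next to $I$. The following lemma lets us arrange this with positive probability.

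\begin{lma}\label{lma:cell}
There is a probability kernel $\nu_0$ such that the law of $G_{[0,1]}$ given $\cG_{[-1,2]}$ is almost surely equivalent to $\nu_0(\cdot\mid X_0,X_1)$.
\end{lma}
\begin{proof}
Let $I=[-1,2]$. As in \eqref{eq:dec}, write $G_I=G^0+m$ with $m=\E[G_I|\cF_{I^c}]$. Let $\chi$ be smooth, equal to $1$ on $I^c$ and to $0$ on $[-\frac34,\frac74]$. For a test function $\psi$ supported in $(-\frac12,\frac32)$, duality and Lemma \ref{lma:noise}(a) give
\[
\big\|\E[G(\dot\psi)|\cF_{I^c}]\big\|_2\le C\|\chi K\dot\psi\|_{\fH^*}\le C\|\chi\,(\dot\kappa*\psi)\|_{W^{1,2}}\le C\|\psi\|_{L^1}.
\]
Taking mollifiers for $\psi$ and using Fatou's lemma, we find that $\dot m\in W^{1,2}(0,1)$ almost surely. So $\dot m$ agrees on $[0,1]$ with an element of $\one_I\fH^*$. By the Cameron--Martin theorem, the law of $G_{[0,1]}$ given $\cF_{I^c}$ is equivalent to the fixed law $\gamma_0$ of $G^0_{[0,1]}$.

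The translations along $e_0$ and $e_2$ change neither $G_{I^c}$ nor $G_{[0,1]}$. By (P), the law of $(X_0,G_{[0,1]},X_2)$ given $\cF_{I^c}$ is therefore equivalent to $\mathrm{Leb}\otimes\gamma_0\otimes\mathrm{Leb}$. Now $X_1$ is a function of $(X_0,G_{[0,1]})$. Let $\nu_0$ be the disintegration of $\gamma_0$ with respect to this function. Equivalent measures have equivalent disintegrations, and the claim follows.
\end{proof}

\subsection{Forgetting}
\begin{prop}\label{prop:forget}
There are numbers $\epsilon_r\to0$ such that, for every $I$ and every $\cF_I\vee\cX_I$-measurable $\Phi$,
\[
\big\|\E[\Phi|\cG_{I^r}]-\E[\Phi|\cX_{I^r}]\big\|_2\le\epsilon_r\|\Phi\|_4 .
\]
\end{prop}
\begin{proof}
\emph{Step 1.} We claim that for each $\epsilon>0$ there is $\eta>0$, independent of $I$, with the following property. If $U$ is $\cG_{I^2}$-measurable, $|U|\le1$, and $\|U-V\|_2\le\eta$ for some $\cF_I\vee\cX_I$-measurable $V$, then
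\begin{equation}\label{eq:step1}
\|U-\E[U|\cX_{I^2}]\|_2\le\epsilon .
\end{equation}

Let $I=[0,n]$. Start with two copies of the noise that are conditionally independent given $\cX_{I^2}$. Resample both copies three times, as follows.
\begin{enumerate}
\item Resample given $\cG_{[-2,1]}$, with a maximal coupling of $G_{[-1,0]}$.
\item Resample given $\cG_{[n-1,n+2]}$, with a maximal coupling of $G_{[n,n+1]}$.
\item Resample given $\cG_I$, with a maximal coupling of $G_I$.
\end{enumerate}
Each step preserves the law of each copy and the values of all $\cG_{I^2}$-measurable variables. A step succeeds if the coupled pieces coincide. Let $p_i$ be the conditional probability that step $i$ succeeds, given everything before it. We show that
\begin{equation}\label{eq:tight}
\lim_{x\downarrow0}\ \sup_I\ \P(p_i<x,\ \text{all earlier steps succeed})=0 .
\end{equation}

For $i=1,2$, Lemma \ref{lma:cell} shows that the two laws have positive densities $\rho,\rho'$ with respect to the same $\nu_0$. Then $p_i=\nu_0(\rho\wedge\rho')\ge x$, unless $\nu_0(\rho<3x)$ or $\nu_0(\rho'<3x)$ exceeds $\frac13$. The probability of each exception tends to zero with $x$, and by stationarity it does not depend on $I$. For $i=3$, use the second inequality of \eqref{eq:sens} with $\Lambda=(I^1)^c$.

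Apply \eqref{eq:tight} three times. We find that for each $y>0$ there is $y'>0$, independent of $I$, such that every event $\mathcal B$ determined by the initial pair satisfies
\[
\P(\mathcal B)\ge y\quad\Longrightarrow\quad\P(\mathcal B,\ \text{all three steps succeed})\ge y' .
\]
Take $\mathcal B=\{|U-U'|>\epsilon\}$ and $y=\epsilon^2/4$. After three successes $V=V'$, so the probability on the right is at most $2\P(|U-V|>\epsilon/2)\le8\eta^2/\epsilon^2$. For small $\eta$ this forces $\P(\mathcal B)<\epsilon^2/4$. The square of the left side of \eqref{eq:step1} is then $\frac12\E|U-U'|^2\le\epsilon^2$.

\emph{Step 2.} By truncation it suffices to treat $|\Phi|\le1$. Given $\epsilon$, take $\eta$ from Step 1. For integers $m,L$ put $I_k=I^{k(m+2)}$ and $U_k=\E[\Phi|\cG_{I_k}]$. This is a reverse martingale, so $\|U_k-U_{k+1}\|_2\le L^{-1/2}$ for some $k<L$. By \eqref{eq:markov} with $\Lambda=(I_k^m)^c$, the variable $U_k$ is within $Cm^{-\alpha}$ of an $\cF_{I_k^m}\vee\cX_{I_k^m}$-measurable variable.

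Choose $m,L$ with $Cm^{-\alpha}+L^{-1/2}\le\eta$. Step 1 for the interval $I_k^m$ shows that $U_{k+1}$ is within $\epsilon$ of an $\cX_{I_{k+1}}$-measurable variable. For $r\ge L(m+2)$ the same is true of $\E[\Phi|\cG_{I^r}]=\E[U_{k+1}|\cG_{I^r}]$. This variable is therefore within $\epsilon$ of its projection $\E[\Phi|\cX_{I^r}]$.
\end{proof}

\subsection{A conditional central limit theorem}
Proposition \ref{prop:forget} gives no rate. Its uniformity in $I$ is enough for the main result of this section.

\begin{thm}\label{thm:cclt}
Let $a\in\D^{1,2}$ be $\R^d$-valued and $a_k=a\circ S^k$. Put
\[
M_N=\sum_{k=1}^N\delta(a_ke_k),\qquad\widetilde M_N=M_N-\E[M_N|\cX_{[0,N]}].
\]
Then $\varsigma_N^2=N^{-1}\E\widetilde M_N^2$ has a limit $\varsigma^2$, and for every real $t$,
\[
\E\big[e^{it\widetilde M_N/\sqrt N}\,\big|\,\cX_{[0,N]}\big]\longrightarrow e^{-t^2\varsigma^2/2}\qquad\text{in }L^1 .
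\]
\end{thm}
\begin{proof}
By \eqref{eq:bessel} and the continuity of $\delta$,
\begin{equation}\label{eq:Mp}
\|M_N\|_p\le C\sqrt N\,\|a\|_{\D^{1,p}}.
\end{equation}
So the conclusion passes to limits in $\D^{1,2}$. We may thus assume that $a$ is a smooth function, bounded with all its derivatives, of finitely many variables $G(\psi)$ with test functions $\psi$. We have
\[
\delta(a_ke_k)=a_k\cdot G(\xi_k)-\tr\nabla_ka_k,\qquad\xi_k=K^{-1}\phi_k,
\]
and $|\xi_k(t)|\le C(1+|t-k|)^{-2H}$ by Lemma \ref{lma:noise}. Only the factor $G(\xi_k)$ depends on the noise far from $k$.

\emph{Step 1: blocks.} Let $n$ be large and $r=\lfloor\sqrt n\rfloor$. For $j\in\Z$ put
\[
I_j=[(j-1)n+r,\,jn-r],\qquad I_j^\circ=[(j-1)n+2r,\,jn-2r].
\]
Let $Q_j$ be the orthogonal projection $F\mapsto F-\E[F|\cG_{I_j}]$, and define
\[
M^{(j)}=M_n\circ S^{(j-1)n},\qquad\Phi_j=\E[M^{(j)}|\cF_{I_j^\circ}],\qquad T_j=Q_j\Phi_j .
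\]
All three have $L^p$ norms of order at most $\sqrt n$. We claim that as $n\to\infty$, uniformly in $N$ and in $1\le j\le N/n$,
\begin{align}
\|T_1-\widetilde M_n\|_2&=o(\sqrt n),\label{eq:b1}\\
\|Q_jM_N-T_j\|_2&=o(\sqrt n),\label{eq:b2}\\
\sum_{l\ne j}\|Q_jT_l\|_4&=o(\sqrt n).\label{eq:b3}
\end{align}

The terms of $M^{(j)}$ within $3r$ of the ends of the block contribute $O(\sqrt r)$ by \eqref{eq:Mp}. Each other term differs from an $\cF_{I_j^\circ}$-measurable variable by $a_k\cdot G(\one_{(I^\circ_j)^c}\xi_k)$. By \eqref{eq:far}, the norms of these differences sum to $O(n^{1-H})$. Since $H>\frac12$, we get $\|M^{(j)}-\Phi_j\|_2=o(\sqrt n)$. Now \eqref{eq:b1} follows from Proposition \ref{prop:forget} and the inclusions $\cX_{I_1}\subset\cX_{[0,n]}\subset\cG_{I_1}$.

For $k$ outside the $j$th block, $\delta(a_ke_k)$ differs from a $\cG_{I_j}$-measurable variable by $a_k\cdot G(\one_{I_j}\xi_k)$. By \eqref{eq:far}, the norms of these differences sum to at most
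\[
C\sum_{i\ge1}\min\{i^{-H},n^Hi^{-2H}\}\le Cn^{1-H}.
\]
This proves \eqref{eq:b2}.

For $l\ne j$ we have $Q_j\Phi_l=0$. Apply \eqref{eq:markov} with $I=I_l$, $\Lambda=I_j$ and $\mathcal A=\cG_{I_j}$. It gives $\|Q_jT_l\|_4\le C\sqrt n\,r^{-\alpha}|j-l|^{-2H}$, and \eqref{eq:b3} follows.

\emph{Step 2: the variance.} Let $L=\lfloor N/n\rfloor$ and $\Sigma=\sum_{j=1}^LT_j$. Note that $\E[T_jT_l]=\E[T_j\,Q_jT_l]$ and $\E[T_j\widetilde M_N]=\E[T_j\,Q_jM_N]$. By \eqref{eq:b1}--\eqref{eq:b3}, both $\E\Sigma^2$ and $\E[\Sigma\widetilde M_N]$ equal $Ln(\varsigma_n^2+o_n(1))$. Here $o_n(1)\to0$ as $n\to\infty$, uniformly in $N$. Hence
\[
0\le N^{-1}\|\widetilde M_N-\Sigma\|_2^2=\varsigma_N^2-\frac{Ln}{N}\big(\varsigma_n^2+o_n(1)\big).
\]
It follows that $\liminf_N\varsigma_N^2\ge\limsup_n\varsigma_n^2$. The sequence is bounded, so the limit $\varsigma^2$ exists. The same identity now gives
\begin{equation}\label{eq:approx}
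\lim_{n\to\infty}\limsup_{N\to\infty}N^{-1}\|\widetilde M_N-\Sigma\|_2^2=0 .
\end{equation}

\emph{Step 3: normality.} Fix $n$ and put $Z=\Sigma/\sqrt L$. For an $\cX$-measurable $F$ with $|F|\le1$, let $\varphi(t)=\E[Fe^{itZ}]$. The variable $Z-Q_jZ$ is $\cG_{I_j}$-measurable, so
\[
\varphi'(t)=\frac i{\sqrt L}\sum_{j=1}^L\E\big[FT_je^{itZ}(1-e^{-itQ_jZ})\big].
\]
By \eqref{eq:b3}, $\|Q_jZ\|_4=O(L^{-1/2})$. Hence, uniformly in $F$ and for bounded $t$,
\[
\varphi'(t)=-t\,\E\Big[Fe^{itZ}\,\frac1L\sum_{j,l=1}^LT_j\,Q_jT_l\Big]+O(L^{-1/2}).
\]
By \eqref{eq:b3} and the ergodic theorem for $S^n$, the average converges in $L^1$ to the constant $s_n^2=\sum_{l\in\Z}\E[T_1T_l]=n(\varsigma_n^2+o_n(1))$. Solving the differential equation gives $\varphi(t)-e^{-t^2s_n^2/2}\E F\to0$ uniformly in $F$. That is, $\E[e^{itZ}|\cX]\to e^{-t^2s_n^2/2}$ in $L^1$. Together with \eqref{eq:approx}, this proves the theorem.
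\end{proof}

\section{Asymptotics of the likelihood}\label{sec:lan}

\subsection{Local asymptotic normality}
\begin{thm}\label{thm:lan}
Assume \textup{(A)}. Let the noise be of either kind, $H\in(\frac12,1)$ and $\Delta>0$. The sample $\mathbf X=(X_0,X_\Delta,\dots,X_{N\Delta})$ has a positive density $p_N(\vt,x)$ that is smooth in $(\vt,x)$. Put $\ell_N(\vt)=\log p_N(\vt,\mathbf X)$. For every $\vt=(\theta,\sigma,H)$ the limit
\[
\cI(\vt)=\lim_{N\to\infty}\frac1N\,\E_\vt\big[\nabla\ell_N(\vt)\nabla\ell_N(\vt)^\top\big]
\]
exists. Under $\P_\vt$ we have $N^{-1/2}\nabla\ell_N(\vt)\tolaw\mathcal N(0,\cI(\vt))$, and for every $h$,
\begin{equation}\label{eq:lan}
\ell_N\Big(\vt+\frac h{\sqrt N}\Big)-\ell_N(\vt)=\frac{h\cdot\nabla\ell_N(\vt)}{\sqrt N}-\frac12\,h\cdot\cI(\vt)h+o_{\P}(1).
\end{equation}
Moreover, for every $p$ and locally uniformly in $\vt$,
\begin{equation}\label{eq:score}
\E_\vt|\nabla\ell_N(\vt)|^p\le CN^{p/2}.
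\end{equation}
\end{thm}

Continuous records with different values of $(\sigma,H)$ have singular laws, so we cannot start from Girsanov's theorem. We expand the likelihood by repeated integration by parts instead.

\begin{proof}
\emph{Step 1: the density.} For a field $u=\sum_{k=0}^Nz_ke_k$ we have
\[
D_uX_0=P_0z_0,\qquad D_uX_k=J_{k-1,k}D_uX_{k-1}+P_kz_k .
\]
Thus any prescribed value of $D_u\mathbf X$ in $\D^\infty$ is attained by a field in $\D^\infty$. Repeated use of \eqref{eq:ibp} and Lemma \ref{lma:smooth} shows that all distributional derivatives of the law of $\mathbf X$ in $(\vt,x)$ are locally finite measures. Hence the density has a smooth version. It is positive by (P) and Fatou's lemma.

\emph{Step 2: its derivatives.} Fix $h$, write $\partial_h=h\cdot\nabla_\vt$, and put
\[
\tilde a=P_0^{-1}\partial_hX_0,\qquad a_k=P_k^{-1}\big(\partial_hX_k-J_{k-1,k}\,\partial_hX_{k-1}\big)=a_0\circ S^k,
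\]
\[
u=\frac1{\sqrt N}\Big(\tilde ae_0+\sum_{k=1}^Na_ke_k\Big),\qquad m=\delta(u).
\]
Evaluate all these objects at the parameter $\vt+th/\sqrt N$, $t\in[0,1]$. Then $\partial_t\mathbf X=D_u\mathbf X$. Let $\cL=\partial_t-D_u$ and $\Xi_k=(m+\cL)^k1$. By \eqref{eq:ibp} and induction,
\begin{equation}\label{eq:weights}
\partial_t^k\,\E f(\mathbf X)=\E[f(\mathbf X)\,\Xi_k]\qquad\text{whenever }f(\mathbf X)\in\cP .
\end{equation}
At $t=0$ this gives $s_N:=N^{-1/2}\partial_h\ell_N(\vt)=\E[m|\cX_{[0,N]}]$. So \eqref{eq:Mp} implies \eqref{eq:score}.

Call a sequence $F_N(t)$ \emph{regular} if, for every $i\ge0$, $N^{i/2}\partial_t^iF_N$ is bounded in every $\D^{k,p}$, uniformly in $N$ and $t$. Call it \emph{negligible} if also $F_N(0)\to0$ in probability. A negligible sequence tends to zero in every $\D^{k,p}$, uniformly in $t$. Products, $D$ and $\delta$ preserve regularity, and their result is negligible if one argument is negligible and the others are regular. The $t$-derivative of a regular sequence is negligible. By Lemma \ref{lma:smooth} and \eqref{eq:bessel}, $u$ is regular and its first term is negligible.

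\emph{Step 3: there is a constant $\varsigma_0^2$ such that $\cL m+\varsigma_0^2$ is negligible.} We must show that $D_u\delta(u)$ converges in probability to a constant at $t=0$. We use \eqref{eq:comm}, and may drop the first term of $u$.

First, $\|u\|^2=N^{-1}\sum_{k,l}a_k\cdot a_l\int\xi_k\phi_l$. The integral is $O((1+|k-l|)^{-2H})$, which is summable. So $\|u\|^2$ converges to a constant by the ergodic theorem.

Next put $\rho_r=\sum_{|l|>r}|\nabla_la_0|^2$. The dual form of \eqref{eq:bessel} gives $\rho_r\le C\|Da_0\|^2$, so $\rho_r\to0$ in every $L^p$. In
\[
\tr(Du\circ Du)=\frac1N\sum_{k,l=1}^N\tr(\nabla_la_k\,\nabla_ka_l),
\]
the terms with $|k-l|>r$ contribute at most $C\E\rho_r$ in $L^1$. The ergodic theorem applies to the other terms. So this trace also converges to a constant.

Finally, $D_uu=N^{-1}\sum_k\big(\sum_l\nabla_la_k\,a_l\big)e_k$. Split the inner sum at $|l-k|=r$ and use Cauchy--Schwarz on the far part. With \eqref{eq:bessel} this gives $\E\|D_uu\|^2\le C_r/N+C\|\rho_r\|_2$. Hence $D_uu$ and $\delta(D_uu)$ are negligible. The limiting constant is $\lim\E D_u\delta(u)=\lim\E m^2\ge0$.

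\emph{Step 4: summation.} Define the Hermite polynomials by
\[
e^{zx-z^2y/2}=\sum_{k\ge0}\frac{z^k}{k!}\He_k(x;y).
\]
They satisfy $\He_{k+1}=x\He_k-y\,\partial_x\He_k$. By Step 3 and induction, $\Xi_k-\He_k(m;\varsigma_0^2)$ is negligible. Taking $f=1$ in \eqref{eq:weights} gives $\E\Xi_k=0$ for $k\ge1$. So all moments of $m$ converge to those of $\mathcal N(0,\varsigma_0^2)$, and $\sup_t\|\Xi_k\|_2\to\varsigma_0^k\sqrt{k!}$.

Let $L_N$ be the exponential of the left side of \eqref{eq:lan}. Apply Taylor's formula to \eqref{eq:weights} and take the supremum over $|f|\le1$. For every $n$ we obtain
\begin{equation}\label{eq:taylor}
\limsup_{N\to\infty}\E\Big|L_N-\sum_{k<n}\frac{\E[\He_k(m;\varsigma_0^2)|\cX_{[0,N]}]}{k!}\Big|\le\frac{\varsigma_0^n}{\sqrt{n!}},
\end{equation}
where now $t=0$.

By Theorem \ref{thm:cclt}, the law of $m-s_N$ given $\cX_{[0,N]}$ converges in probability to $\mathcal N(0,\varsigma^2)$. All moments are bounded, so the conditional moments converge in every $L^p$. The addition formula for Hermite polynomials yields
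\[
\E[\He_k(m;\varsigma_0^2)|\cX_{[0,N]}]-\He_k(s_N;\varsigma_0^2-\varsigma^2)\longrightarrow0\qquad\text{in }L^1 .
\]
Taking expectations shows that the moments of $s_N$ converge to those of $\mathcal N(0,\varsigma_0^2-\varsigma^2)$. By polarization $\cI(\vt)$ exists, and $h\cdot\cI(\vt)h=\varsigma_0^2-\varsigma^2$. The Cram\'er--Wold device gives the central limit theorem for the score.

The sequence $s_N$ is tight and the generating series converges locally uniformly. Letting $n\to\infty$ in \eqref{eq:taylor}, we conclude that $L_N-\exp(s_N-\frac12h\cdot\cI(\vt)h)\to0$ in probability. This is \eqref{eq:lan}.
\end{proof}

\subsection{The maximum likelihood estimator}
From now on $\vt$ denotes the vector of \emph{unknown} parameters, either $\theta$ or $(\theta,\sigma,H)$, and $\cI$ denotes the corresponding block of the information. Let $\Theta$ be a compact rectangle in the parameter domain, with the true value $\vt$ in its interior. Let $\widehat\vt_N$ be any measurable maximizer of $\ell_N$ over $\Theta$. The following assumption will be verified in the next two sections.

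\medskip\noindent
\textbf{Assumption (B).}
\begin{itemize}
\item[(B1)] No other point of $\Theta$ gives the sampled sequence the same law as $\vt$.
\item[(B2)] Let $z\in\R^d$ for the first kind and $z=0$ for the second. If $\partial_h\Psi_F=z\cdot\nabla_c\Psi_F$ at $(\vt,0)$ for all $F\in\cP$, then $h=0$.
\end{itemize}

For the first kind, a typical empirical mean converges only at rate $N^{H-1}$. We first construct statistics that respond to $\vt$ and have no long memory. Take $q$ as in Lemma \ref{lma:rank} for the largest Hurst parameter $\bar H$ in the model.

\begin{lma}\label{lma:stat}
Under \textup{(B2)} there is a vector $F$ of elements of $\cP$ such that $\nabla_\vt\Psi_F=\mathrm{Id}$ and $\nabla_c^j\Psi_F=0$ at $(\vt,0)$ for $1\le j\le q$.
\end{lma}
\begin{proof}
Suppose not. By linear algebra there are $h\ne0$ and a polynomial $\Pi$ of degree $j\le q$, without constant term, such that
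\begin{equation}\label{eq:lin}
\partial_h\Psi_F=\Pi(\nabla_c)\Psi_F\qquad\text{at }(\vt,0)\text{ for all }F\in\cP .
\end{equation}
By (B2), the noise is of the first kind and $j\ge2$. Take $A$ from Lemma \ref{lma:rec} and $y\in\R^d$, and put
\[
F^{(L)}=\prod_{i=1}^jy\cdot A(X_{iL}-\E_\vt X_0).
\]
By mixing, as $L\to\infty$,
\[
\Psi_{F^{(L)}}(\vt',c)\longrightarrow\big[y\cdot A\big(\Psi_{X_0}(\vt',c)-\Psi_{X_0}(\vt,0)\big)\big]^j .
\]
By Lemma \ref{lma:smooth} and H\"older's inequality, all derivatives in $(\vt',c)$ are locally bounded uniformly in $L$. So they converge as well.

The limit vanishes to order $j\ge2$ at $(\vt,0)$, and for $\vt'=\vt$ its leading term is $(y\cdot c)^j$. Passing to the limit in \eqref{eq:lin}, we find that the top homogeneous part of $\Pi$ vanishes at $y$. As $y$ is arbitrary, this is a contradiction.
\end{proof}

\begin{thm}\label{thm:mle}
Assume \textup{(A)} and \textup{(B)}. Then $\cI(\vt)$ is positive definite, $\widehat\vt_N\to\vt$ almost surely, and
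\begin{equation}\label{eq:mle}
\sqrt N(\widehat\vt_N-\vt)=\cI(\vt)^{-1}\frac{\nabla\ell_N(\vt)}{\sqrt N}+o_\P(1)\tolaw\mathcal N\big(0,\cI(\vt)^{-1}\big),
\end{equation}
with convergence of all moments.
\end{thm}
\begin{proof}
Let $\bar F_N$ be the mean of those shifts of the statistic from Lemma \ref{lma:stat} that can be computed from the sample. We have $|\nabla_c^j\Psi_F(\vt',0)|\le C|\vt'-\vt|$ for $1\le j\le q$. So under $\P_{\vt'}$, Lemma \ref{lma:rank} gives
\begin{equation}\label{eq:dev}
\|\bar F_N-\Psi_F(\vt',0)\|_p\le C\big(N^{-1/2}+|\vt'-\vt|N^{\bar H-1}\big).
\end{equation}
By \eqref{eq:weights}, $|h|^2=\mathrm{Cov}_\vt(h\cdot\bar F_N,\partial_h\ell_N)$. Cauchy--Schwarz and \eqref{eq:dev} yield $|h|^2\le C\,h\cdot\cI(\vt)h$. So $\cI(\vt)$ is positive definite.

Let $L_N(h)$ be the likelihood ratio of $\vt'=\vt+h/\sqrt N\in\Theta$ to $\vt$. Note that $|h|\le C\sqrt N$. If $\vt'$ lies in a small fixed neighborhood of $\vt$, the means of $\bar F_N$ under the two parameters differ by at least $|h|/(2\sqrt N)$. By \eqref{eq:dev}, the test that selects the nearer mean has both error probabilities at most $C(|h|^{-1}+N^{\bar H-1})^p$.

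Outside that neighborhood, (B1) and compactness provide a finite vector of statistics in $\cP$ whose mean stays away from its value at $\vt$. By Lemma \ref{lma:rank}, the corresponding test has errors at most $CN^{(\bar H-1)p}$.

The Hellinger affinity of two laws is at most the sum of the square roots of the two errors of any test. Since $p$ is arbitrary, we obtain
\begin{equation}\label{eq:aff}
\E_\vt L_N(h)^{1/2}\le C_r(1+|h|)^{-r}\qquad\text{for every }r .
\end{equation}

Now fix $p>2+\dim\Theta$ and put $U_N=L_N^{1/p}$. Then $\E U_N^p=1$, and $\E|\nabla U_N|^p\le C$ by \eqref{eq:score}. On a unit cube $Q$, the Gagliardo--Nirenberg inequality gives
\[
\sup_QU_N\le C\|U_N\|_{W^{1,p}(Q)}^\gamma\|U_N\|_{L^1(Q)}^{1-\gamma}
\]
for some $\gamma<1$. By H\"older's inequality and \eqref{eq:aff}, $\E\sup_QU_N$ decays faster than any power of $\dist(0,Q)$, uniformly in $N$. Cover $\sqrt N(\Theta-\vt)$ by unit cubes contained in it. At the maximizer $U_N\ge1$, so summing over the cubes gives
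\[
\P_\vt\big(\sqrt N|\widehat\vt_N-\vt|>x\big)\le C_rx^{-r}\qquad\text{for every }r .
\]
This yields tightness, uniform integrability of all powers and, by the Borel--Cantelli lemma, strong consistency.

By Morrey's inequality, $U_N$ is equicontinuous in probability on compact sets. So \eqref{eq:lan} holds uniformly for bounded $h$. Maximizing its strictly concave quadratic part gives \eqref{eq:mle}.
\end{proof}

\begin{rmk}\label{rmk:eff}
By \eqref{eq:lan}, \eqref{eq:mle} and Le Cam's third lemma, the MLE is regular. By H\'ajek's convolution theorem \cite[Chapter II]{IH}, the limit law of any regular estimator is the convolution of $\mathcal N(0,\cI(\vt)^{-1})$ with another law. This is the sense in which the MLE is \emph{efficient}.
\end{rmk}

\section{Estimation of the drift parameter when $H$ is known}\label{sec:known}
We return to the original time scale. In \cite{AV}, identifiability comes from the monotonicity of the stationary variance in $\theta$. We prove a nonlinear version of this monotonicity under a condition on the drift alone.

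\medskip\noindent
\textbf{Assumption (C).} The drift is $b_\theta=-\nabla V_\theta$ with $V_\theta(0)=0$. On the parameter rectangle the map $\theta\mapsto b_\theta$ is injective. For $h\ne0$, the function $x\mapsto h\cdot\nabla_\theta b_\theta(x)$ is not constant (first kind), respectively not identically zero (second kind).

\medskip
Let $\pi_\theta$ be the law of $X_0$ for given $(\sigma,H)$.

\begin{lma}\label{lma:mono}
Under \textup{(A)} and \textup{(C)} there is $c_0>0$ such that
\begin{align}
\int(V_\theta-V_{\theta'})\,\ud(\pi_{\theta'}-\pi_\theta)&\ge c_0|\theta-\theta'|^2,\label{eq:mono}\\
\cQ(h\cdot\nabla_\theta b_\theta-z)&\ge c_0(|h|+|z|)^2,\label{eq:mono2}
\end{align}
for all $\theta,\theta'$ in the rectangle, all $h$, and all $z$ allowed in \textup{(B2)}. The constant is uniform for $(\sigma,H)$ in compact sets.
\end{lma}
\begin{proof}
The left side of \eqref{eq:mono2} is a quadratic form in $(h,z)$ that depends continuously on the parameters. It is positive definite by (C) and Lemma \ref{lma:Q}. Compactness gives \eqref{eq:mono2}.

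Put $w=V_\theta-V_{\theta'}$, so that $\nabla w=b_{\theta'}-b_\theta$. The drifts $b_\theta+t\nabla w$, $t\in[0,1]$, satisfy (A). Let $\cQ_t$ be the associated forms. The left side of \eqref{eq:mono} equals $\int_0^1\cQ_t(\nabla w)\,\ud t$, which is positive for $\theta'\ne\theta$. For $\theta'=\theta+h$, Lemma \ref{lma:smooth} shows that it equals $\cQ(h\cdot\nabla_\theta b_\theta)+O(|h|^3)$. Now \eqref{eq:mono2} and compactness give \eqref{eq:mono}.
\end{proof}

\begin{thm}\label{thm:known}
Assume \textup{(A)} and \textup{(C)}. Let the noise be of either kind, with known $\sigma>0$ and $H\in(\frac12,1)$. For every fixed $\Delta>0$, the matrix $\cI(\theta)$ is positive definite and the MLE $\widehat\theta_N$ is strongly consistent and efficient. Moreover
\[
\sqrt N(\widehat\theta_N-\theta)\tolaw\mathcal N\big(0,\cI(\theta)^{-1}\big),
\]
with convergence of all moments.
\end{thm}
\begin{proof}
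Condition (B1) follows from \eqref{eq:mono}. Let $(h,z)$ satisfy the identity in (B2). Apply it to $F=w(X_0)$, where $\nabla w=h\cdot\nabla_\theta b_\theta-z$. It gives $\cQ(\nabla w)=0$, so $h=0$ by \eqref{eq:mono2}. Theorem \ref{thm:mle} and Remark \ref{rmk:eff} apply.
\end{proof}

\begin{exm}
The assumptions hold for $b_\theta(x)=-\theta_1x-\theta_2\tanh x$ on any compact rectangle in $(0,\infty)^2$. They also hold for the linear drift $-\theta x$, $\theta>0$.
\end{exm}

\begin{rmk}
Constant directions must be excluded in (C) for the first kind. Already in the Gaussian model $b_\theta(x)=\theta-x$, the information about the mean $\theta$ is only of order $N^{2-2H}$.
\end{rmk}

\section{Estimation of all parameters when $H$ is unknown}\label{sec:unknown}
Theorem \ref{thm:lan} already covers $\sigma$ and $H$, so only Assumption (B) remains to be checked. As in \cite{AV}, we separate the noise parameters from the drift by comparing increments at two lags.

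\begin{thm}\label{thm:unknown}
Assume \textup{(A)} and \textup{(C)}, let the noise be of either kind, and let $\vt=(\theta,\sigma,H)$ be unknown. There is $\Delta_0>0$, depending only on $b$ and $\Theta$, with the following property. For every fixed $\Delta\le\Delta_0$ and every interior point $\vt$ of $\Theta$, the matrix $\cI(\vt)$ is positive definite and the MLE is strongly consistent and efficient. Moreover
\[
\sqrt N\big(\widehat\theta_N-\theta,\ \widehat\sigma_N-\sigma,\ \widehat H_N-H\big)\tolaw\mathcal N\big(0,\cI(\vt)^{-1}\big),
\]
with convergence of all moments.
\end{thm}
\begin{proof}
In this proof constants do not depend on $\Delta$. For the drift $b_\theta+c$ and small $t$, write
\[
t^{-H}(X_t-X_0)=t^{-H}G_t+t^{-H}\int_0^t(b_\theta(X_s)+c)\,\ud s .
\]
By Lemma \ref{lma:smooth}, the last term and its gradient in $(\vt,c)$ are $O(t^{1-H}|\log t|)$ in $L^2$. By Lemma \ref{lma:noise}(b) and Plancherel's formula, the gradient of $t^{-H}G_t$ is $O(|\log t|)$ in $L^2$. By \eqref{eq:kappa}, $\E|t^{-H}G_t|^2=d\sigma^2+O(t^2)$, and the error has gradient $O(t^2)$. Therefore
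\begin{equation}\label{eq:vario}
\log\E|X_t-X_0|^2=\log(d\sigma^2)+2H\log t+r_t(\vt,c),
\end{equation}
where $|\nabla r_t|\le Ct^{1-\bar H}\log^2t$ on $\Theta\times\{|c|\le1\}$. Put $\eta=\Delta^{1-\bar H}|\log\Delta|^3$.

Suppose that $\vt$ and $\vt'$ give the same law to the sampled sequence. Let $x=|\theta-\theta'|$ and $y=|\sigma-\sigma'|+|H-H'|$. Comparing \eqref{eq:vario} at $t=\Delta$ and $t=2\Delta$ gives $y\le C\eta(x+y)$.

On the other hand, $w=V_\theta-V_{\theta'}$ has the same stationary mean under both parameters. Changing $\theta$ to $\theta'$ increases this mean by at least $c_0x^2$, by \eqref{eq:mono}. Since $|\nabla w|\le Cx(1+|\cdot|)$, the subsequent change of $(\sigma,H)$ to $(\sigma',H')$ alters it by at most $Cxy$. Hence $x\le Cy$. For small $\eta$ the two inequalities force $x=y=0$. This proves (B1).

Now let $h=(h_\theta,h_\sigma,h_H)$ and $z$ satisfy the identity in (B2). Let $x=|h_\theta|+|z|$ and $y=|h_\sigma|+|h_H|$. Applying the identity to the squared increments at the two lags and using \eqref{eq:vario}, we again get $y\le C\eta(x+y)$. Next apply it to $F=w(X_0)$ with $\nabla w=h_\theta\cdot\nabla_\theta b_\theta-z$. By \eqref{eq:mono2},
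\[
c_0x^2\le\cQ(\nabla w)=-(h_\sigma\partial_\sigma+h_H\partial_H)\Psi_F\le Cxy .
\]
So $x=y=0$ for small $\eta$, which proves (B2). Theorem \ref{thm:mle} and Remark \ref{rmk:eff} complete the proof.
\end{proof}

\begin{rmk}
The gradient form and the threshold $\Delta_0$ are used only to verify (B). We have not decided whether the threshold can be removed. We also do not treat $H\le\frac12$, nonstationary initial conditions, or the numerical evaluation of the likelihood.
\end{rmk}

\appendix
\section{Computations for Section \ref{sec:aux}}\label{app}

\begin{proof}[Proof of Lemma \ref{lma:noise}]
Part (a) follows from \eqref{eq:kappa}. Put $c_H=\sigma^2\Gamma(2H+1)\sin\pi H$. For the first kind $\varrho(\lambda)=c_H|\lambda|^{1-2H}$, and $\zeta$ is a multiple of $|t|^{-2H}$.

For the second kind, the substitution $z=e^{-t/H}$ gives
\[
\int_0^\infty e^{-i\lambda t}\big(2\sinh\tfrac t{2H}\big)^{2H-2}\,\ud t=H\,\Gamma(2H-1)\,\frac{\Gamma(1-H+iH\lambda)}{\Gamma(H+iH\lambda)} .
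\]
Taking real parts and using the reflection formula, we obtain
\[
\varrho(\lambda)=c_HH^{2H-1}\left|\frac{\Gamma(1-H+iH\lambda)}{\Gamma(\frac12+iH\lambda)}\right|^2 .
\]
This function is smooth and positive. By Stirling's formula it equals $c_H\lambda^{1-2H}(1+O(1/\lambda))$ as $\lambda\to+\infty$. The estimate holds for the analytic continuation, uniformly for $\lambda$ in a sector around the positive axis and $H$ in a complex neighborhood. Cauchy's estimates give (b), and also $|\partial_\lambda^i(1/\varrho)|\le C(1+|\lambda|)^{2H-1-i}$. Thus $1/\varrho$ is a symbol of order $2H-1$, and (c) is the standard bound on the kernel of such a symbol \cite[Section VI.4]{St}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:smooth}]
Let $O_t=\int_{-\infty}^te^{s-t}\,\ud G_s$. This is a stationary process in the first chaos, and it is smooth in $\vt$ by Lemma \ref{lma:noise}(b). With $U=X-O$, equation \eqref{eq:L} becomes
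\[
\dot U=b_\theta(U+O)+O .
\]
Let $U^n$ be the solution started from zero at time $-n$. By (A), $\frac{\ud}{\ud t}|U^n|\le-\beta|U^n|+|b_\theta(O)+O|$, so its moments are bounded uniformly in $n$ and $t$. Any two solutions approach each other at rate $e^{-\beta t}$. Hence $U^n_t+O_t$ converges in every $L^p$ to the unique stationary solution, which depends only on the past of the noise.

A derivative $Z$ of $U^n$ of positive order, in $\vt$ and in the Malliavin sense, solves $\dot Z=\nabla_xb_\theta\,Z+F$. Here $F$ is a polynomial in derivatives of $O$ and in lower derivatives of $U^n$, with coefficients of at most linear growth in $U^n+O$. Variation of constants gives $\sup_t\|Z_t\|_p\le\beta^{-1}\sup_t\|F_t\|_p$. By induction all derivatives are bounded in every $L^p$, uniformly in $n$. By interpolation they converge as $n\to\infty$. This proves the smoothness of $X_t$. That of $J_{s,t}$ follows from its linear equation.

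Finally, $D_sX_t=J_{s,t}\one_{s\le t}$. For $j\ge2$, the kernel $D^j_sX_t$ vanishes for $t\le\max_is_i$. After that time it solves a linear equation of the above type, whose source consists of products of lower kernels with bounded coefficients. Each product has a factor involving $\min_is_i$. Induction gives $|D_s^jX_t|\le Ce^{-\beta(t-\min_is_i)/2}$, which implies the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:rank}]
Let $\Sigma$ be the centered sum, and let $\Sigma_j$ be its projection on the $j$th chaos. By Lemma \ref{lma:smooth}, $|D_s^jF|\le\rho\,e^{-|s|/C}$ for $1\le j\le q+1$, where $\rho$ has all moments. Put $f_j(s)=\E D_s^jF$. The variables $\int D^j_sX_t\,\ud s$ and $\nabla_c^jX_t$ solve the same variational equations. Therefore
\[
\int_{\R^j}f_j(s)\,\ud s=\nabla_c^j\Psi_F(\vt,0).
\]

The $j$th chaos projection of $F$ has kernel $f_j/j!$. Its autocovariance at lag $k\ge1$ is thus
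\[
\frac1{j!}\iint\langle f_j(s),f_j(t)\rangle\prod_{i=1}^j\kappa(k+s_i-t_i)\,\ud s\,\ud t .
\]
On the region $|s|,|t|\le k/4$, Lemma \ref{lma:noise}(a) shows that the product equals $\kappa(k)^j+O((|s|+|t|)k^{2H-3})$. The rest of the integral is exponentially small in $k$, because $\kappa$ is locally integrable. Hence the autocovariance is
\[
\frac1{j!}|\nabla_c^j\Psi_F(\vt,0)|^2\kappa(k)^j+O(k^{2H-3}).
\]
The error is summable. This bounds $\|\Sigma_j\|_2^2$, and therefore $\|\Sigma_j\|_p^2$, as required for $j\le q$.

The remainder $\Sigma-\sum_{j\le q}\Sigma_j$ and its first $q$ derivatives have mean zero. Applying the Poincar\'e inequality $q+1$ times, we bound its $L^p$ norm by $C\|D^{q+1}\Sigma\|_p$. Moreover
\[
\|D^{q+1}\Sigma\|^2\le C\sum_{k,l=1}^N(\rho\circ S^k)(\rho\circ S^l)\,\bar\kappa(k-l)^{q+1},\qquad\bar\kappa=\kappa*e^{-|\cdot|/C}.
\]
By the choice of $q$, the sequence $\bar\kappa(k)^{q+1}$ is summable. So $\|D^{q+1}\Sigma\|_p^2\le CN$.
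\end{proof}

\begin{thebibliography}{99}
\bibitem{ABP} P.\,R. Alonso-Martin, H. Boedihardjo, A. Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722 (2026).
\bibitem{AM} E. Azmoodeh, J.\,I. Morlanes. Drift parameter estimation for fractional Ornstein--Uhlenbeck process of the second kind. arXiv:1302.6047 (2013).
\bibitem{AV} E. Azmoodeh, L. Viitasaari. Parameter estimation based on discrete observations of fractional Ornstein--Uhlenbeck process of the second kind. arXiv:1304.2466 (2013).
\bibitem{BRR} P.\,J. Bickel, Y. Ritov, T. Ryd\'en. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26 (1998).
\bibitem{BLP} J. Bricmont, J.\,L. Lebowitz, C.\,E. Pfister. On the equivalence of boundary conditions. \emph{J. Stat. Phys.} 21 (1979).
\bibitem{Ch} K. Chiba. LAN property for stochastic differential equations driven by fractional Brownian motion of Hurst parameter $H\in(1/4,1/2)$. arXiv:1804.04108 (2018).
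\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux, J.-M. Loubes. LAN property for some fractional type Brownian motion. \emph{ALEA} 10 (2013).
\bibitem{CJ} F. Comets, M. Jan\v zura. A central limit theorem for conditionally centred random fields with an application to Markov fields. \emph{J. Appl. Probab.} 35 (1998).
\bibitem{Da} R. Dahlhaus. Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17 (1989).
\bibitem{EV} K. Es-Sebaiy, F. Viens. Optimal rates for parameter estimation of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{Go} E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7 (2001).
\bibitem{HR} E.\,M. Haress, A. Richard. Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. arXiv:2306.16272 (2023).
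\bibitem{IH} I.\,A. Ibragimov, R.\,Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{KS} T. Kaarakka, P. Salminen. On fractional Ornstein--Uhlenbeck processes. \emph{Commun. Stoch. Anal.} 5 (2011).
\bibitem{LY} L. Le Cam, G.\,L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988).
\bibitem{LNT} Y. Liu, E. Nualart, S. Tindel. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{NT} A. Neuenkirch, S. Tindel. A least square-type procedure for parameter estimation in stochastic differential equations with additive fractional noise. \emph{Stat. Inference Stoch. Process.} 17 (2014).
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{PTV} F. Panloup, S. Tindel, M. Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. \emph{Electron. J. Stat.} 14 (2020).
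\bibitem{St} E.\,M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{TYZ} T. Takabatake, J. Yu, C. Zhang. Optimal estimation for general Gaussian processes. arXiv:2509.04987 (2025).
\bibitem{Ts} A.\,B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{TV} C.\,A. Tudor, F.\,G. Viens. Statistical aspects of the fractional stochastic calculus. \emph{Ann. Statist.} 35 (2007).
\bibitem{vH} R. van Handel. The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.} 37 (2009).
\end{thebibliography}
\end{document}
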